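# A SHORT PROOF OF VASERSTEIN'S THEOREM ON THE BEST DAMPING SEQUENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vaserstein studied the iteration $x_t=(1-\alpha_t)x_{t-1}+\alpha_ty_t$ for a convex function, assuming that the errors at $x_0$ and at the points $y_t$ are bounded, and that exact line search on $[x_{t-1},y_t]$ would reduce the error by a fixed factor $\theta<1$. He found the worst-case error of every prescribed sequence $\{\alpha_t\}$, the unique best sequence, and its asymptotics. We give a short self-contained proof of these results. One explicit function on a convex cone of polynomials is extremal for all damping sequences. The asymptotics, with a smaller remainder, come from writing the reciprocal of the optimal error both as a sum and as a product.

## 1. The iterative procedure

We use the setting of [4]. Let $X$ be a non-empty subset of a real affine space $L$. Let $f:X\to\mathbb R$ be bounded from below and convex on each interval contained in $X$. For $Y\subset X$, write $f(Y)$ for the infimum of $f$ on $Y$; it need not be attained.

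Fix $\theta\in[0,1]$, $F>0$, and a number of steps $T$, finite or infinite. Throughout, $q:=1-\theta$. A *damping sequence* consists of numbers $\alpha_t\in[0,1]$, $1\le t<T+1$. Given such a sequence, a *procedure* consists of points $x_0,y_1,y_2,\dots$ of $X$ such that, for $1\le t<T+1$,

$$x_t=(1-\alpha_t)x_{t-1}+\alpha_ty_t,\qquad [x_{t-1},y_t]\subset X,\tag{1}$$

$$f([x_{t-1},y_t])-f(X)\le\theta\,\bigl(f(x_{t-1})-f(X)\bigr),\tag{2}$$

$$f(x_0)-f(X)\le F,\qquad f(y_t)-f(X)\le F.\tag{3}$$

The problem is to choose the damping sequence in advance so that the worst possible error $f(x_t)-f(X)$ is least. The standard example of a damping sequence is $\alpha_t=1/(t+1)$, from Brown's method for matrix games [2].

Vaserstein solved this problem in Theorem 3 of [4], using the worst-case formula in his Theorem 1. These are Theorems 2 and 1 below. We know of no proof other than his. The proof given here shortens it in three places.

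* The upper bound comes from placing $x_t$ between two auxiliary points. This needs neither a case distinction nor a minimizer on the interval.
* In [4], the extremal example is a union of intervals built for the given damping sequence. The function is defined piece by piece, and a further construction makes the domain convex. Here one formula gives a sublinear function on a convex cone, and it serves for every damping sequence and every $T$.
* In [4], the asymptotics are found by proving an upper estimate, substituting it back into the recurrence, and bounding the resulting error by integrals. Here the lower estimate is just the inequality $\prod(1+a_s)\le\exp\sum a_s$. The range of the remainder shrinks from $[-7,3]$ to $[-1/e,2]$.

Several ideas are taken from [4]: the recursion (4), the two kinds of worst step (a linear descent, and a drop followed by a rise), the passage to reciprocals, the reduction of $\theta=1$ to $\theta=1/3$, and the induction that proves uniqueness. The fact behind our example, that a convex function may jump up on a face of its domain, is classical. An analogous step-by-step minimization of a tight error recursion is carried out for Halpern iterations in [1]. Longer expansions for $w_{t+1}=w_t+1/w_t$, which is our recurrence when $\theta=1$, can be found in [3]. No result of these papers is used below. We do not treat Theorem 2 of [4] or the remarks there on functions defined on all of $L$.

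## 2. The error for a fixed damping sequence

**Theorem 1.** *Given a damping sequence, put $d_0:=1$ and*

$$d_t:=\max\bigl((1-q\alpha_t)\,d_{t-1},\ \ \alpha_t+\theta(1-\alpha_t)\,d_{t-1}\bigr).\tag{4}$$

*For all $L,X,f$ as above, every procedure satisfies $f(x_t)-f(X)\le Fd_t$ for $0\le t<T+1$.*

*Moreover, there are $L$, a convex set $X$, and a convex function $f$, depending only on $\theta$ and $F$, for which every damping sequence has a procedure with $f(x_t)-f(X)=Fd_t$ for all these $t$.*

*Proof.* By shifting and scaling $f$, we may take $f(X)=0$ and $F=1$.

The bound holds for $t=0$ by (3). Suppose it holds for $t-1$, and write $x,y,\alpha$ for $x_{t-1},y_t,\alpha_t$. For any $z=(1-\beta)x+\beta y$ in $[x,y]$, the point $x_t$ lies between $(1-\alpha)x+\alpha z$ and $(1-\alpha)z+\alpha y$, because $\alpha\beta\le\alpha\le\alpha+(1-\alpha)\beta$. Convexity therefore gives

$$f(x_t)\le\max\bigl((1-\alpha)f(x)+\alpha f(z),\ \ (1-\alpha)f(z)+\alpha f(y)\bigr).$$

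Here $f(x)\le d_{t-1}$ and $f(y)\le1$. Let $f(z)$ tend to $f([x,y])$, which is at most $\theta d_{t-1}$ by (2). We obtain $f(x_t)\le d_t$.

For the example, let $L=\mathbb R[\xi]$, and let $X$ be the cone of polynomials with non-negative coefficients. For $p=p_0+p_1\xi+\dots+p_n\xi^n\in X$ of degree $n$, where $\deg0:=0$, put

$$f(p):=p_n+\theta p_{n-1}+\dots+\theta^np_0.$$

Then $f(X)=0$, and $f(\lambda p)=\lambda f(p)$ for $\lambda\ge0$. Adding an element of $X$ to $p$ cannot lower its degree, so it cannot increase the weight $\theta^{n-k}$ given to $p_k$. Thus $f(p+p')\le f(p)+f(p')$, and $f$ is convex.

For $p$ of degree $n$ we have

$$\begin{aligned}
f\bigl((1-\alpha)p+\alpha\,\theta p\bigr)&=(1-q\alpha)f(p)&&(0\le\alpha\le1),\\
f\bigl((1-\alpha)p+\alpha\,\xi^{n+1}\bigr)&=\alpha+\theta(1-\alpha)f(p)&&(0<\alpha\le1).
\end{aligned}\tag{5}$$

So both $y=\theta p$ and $y=\xi^{n+1}$ satisfy $f([p,y])\le\theta f(p)$: take $\alpha=1$ in the first line, and let $\alpha\to0$ in the second. Both also satisfy $f(y)\le1$ when $f(p)\le1$.

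Start at $x_0=1$. If the first entry in (4) is the maximum, as it is whenever $\alpha_t=0$, take $y_t=\theta x_{t-1}$. Otherwise take $y_t=\xi^{1+\deg x_{t-1}}$. By (5) and induction, $f(x_t)=d_t\le1$ for all $t$, and conditions (1)–(3) hold. ■

## 3. The best sequence

The best step turns out to be the one that makes the two entries in (4) equal.

**Theorem 2.** *For $0\le\theta\le1$, define $A_t=A_t(\theta)$, $t\ge1$, and $D_t=D_t(\theta)$, $t\ge0$, by*

$$A_1=\frac12,\qquad A_{t+1}=\frac{A_t(1-qA_t)}{1-(1-2\theta)A_t^2},\qquad D_t=\frac{A_{t+1}}{q+(2\theta-1)A_{t+1}}.$$

(a) *The sequence $\{A_t\}$ decreases strictly to $0$. If $\theta<1$, there are numbers $c_t(\theta)\in[-1/e,\,2]$ such that*

$$A_t=\frac{q}{(t+1)q^2+\theta^2\ln t+\theta c_t(\theta)/q^2}.$$

*For $\theta=1$,*

$$A_t(1)=\bigl(3/A_t(1/3)-2\bigr)^{-1/2}=\bigl(2t+\tfrac12\ln t+\tfrac{27}{8}c_t(1/3)\bigr)^{-1/2}.$$

(b) *If $\theta<1$, the sequence $\{D_t\}$ decreases strictly to $0$, and*

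$$D_t=\bigl(q^2t+\theta^2\ln(t+1)+1-2\theta+2\theta^2+\theta c_{t+1}(\theta)/q^2\bigr)^{-1}.$$

*For $\theta=1$, every $D_t$ equals $1$.*

(c) *For all $L,X,f$ as in Section 1, every procedure with $\alpha_t=A_t$ satisfies $f(x_t)-f(X)\le FD_t$ for $0\le t<T+1$.*

(d) *If $\theta<1$, then for any $T$, any $F>0$ and any damping sequence, there are $L,X,f$ and a procedure with $f(x_t)-f(X)\ge FD_t$ for $0\le t<T+1$. The inequality is strict at every $t$ for which some $s\le t$ has $\alpha_s\ne A_s$.*

*Proof.* Define

$$w_1=1+\theta,\qquad w_{t+1}=w_t+q+\theta^2/w_t.\tag{6}$$

This sequence is strictly increasing, and $w_t\ge qt$. Since $1-2\theta=q^2-\theta^2$, substituting $A=1/(w+q)$ into $A(1-qA)/(1-(1-2\theta)A^2)$ gives $1/(w+2q+\theta^2/w)$. Also $w_1+q=2$. Hence, for $t\ge1$,

$$\frac1{A_t}=w_t+q,\qquad \frac1{D_{t-1}}=\frac q{A_t}+2\theta-1=qw_t+\theta^2.\tag{7}$$

In particular, $0<A_t\le1/2$ and $0<D_t\le D_0=1$. Multiplying the recurrence (6) by $q$ and adding $\theta^2$, we get

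$$\frac1{D_t}=\frac1{D_{t-1}}+q^2+\theta^2\frac q{w_t}=\frac1{D_{t-1}}\Bigl(1+\frac q{w_t}\Bigr).\tag{8}$$

(a), (b) Let $\theta<1$. By (7), both $A_t$ and $D_t$ decrease strictly to $0$. Put $S_t:=\sum_{s=1}^tq/w_s$ for $t\ge0$. Iterating each of the two forms of (8) gives

$$1+q^2t+\theta^2S_t=\frac1{D_t}=\prod_{s=1}^t\Bigl(1+\frac q{w_s}\Bigr)\le e^{S_t}.\tag{9}$$

The left side is at least $q^2(t+1)$. On the other hand, $w_s\ge qs$ gives $S_t\le\sum_{s=1}^t1/s\le1+\ln(t+1)$. Thus

$$\ln q^2\le S_t-\ln(t+1)\le1.$$

Set

$$c_{t+1}(\theta):=q^2\bigl(2q+\theta(S_t-\ln(t+1))\bigr).$$

Then $-1/e\le q^2\ln q^2\le c_{t+1}(\theta)\le2q+\theta\le2$. With this notation, the first equality in (9) is the formula in (b). The formula in (a) follows from it, since $q/A_t=1/D_{t-1}+1-2\theta$.

Now let $\theta=1$. Then $D_t=1$ and $A_t=1/w_t$ by (7), so $A_t$ decreases strictly. By (6), the sequences $w_t(1)^2$ and $3w_t(1/3)$ both solve

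$$v_1=4,\qquad v_{t+1}=v_t+2+1/v_t.$$

Therefore $A_t(1)^{-2}=3w_t(1/3)=3/A_t(1/3)-2$, which tends to infinity. Inserting the formula for $A_t(1/3)$ completes (a).

(c) Since $(1+q/w_t)^{-1}=1-qA_t$, equation (8) gives the first equality in

$$D_t=(1-qA_t)D_{t-1}=A_t+\theta(1-A_t)D_{t-1}.\tag{10}$$

The second is a rearrangement of $\bigl(q+(2\theta-1)A_t\bigr)D_{t-1}=A_t$, the definition of $D_{t-1}$. So for $\alpha_t=A_t$ the recursion (4) yields $d_t=D_t$, and Theorem 1 applies.

(d) By the example in Theorem 1, it suffices to show that $d_t\ge D_t$, with equality only if $\alpha_s=A_s$ for all $s\le t$. This holds for $t=0$; assume it for $t-1$. If $\alpha_t>A_t$, then (4), (10) and $\theta D_{t-1}<1$ give

$$d_t\ge\alpha_t+\theta(1-\alpha_t)D_{t-1}>A_t+\theta(1-A_t)D_{t-1}=D_t.$$

If $\alpha_t\le A_t$, then

$$d_t\ge(1-q\alpha_t)d_{t-1}\ge(1-qA_t)D_{t-1}=D_t.$$

The factors are positive and $q>0$, so equality forces $\alpha_t=A_t$ and $d_{t-1}=D_{t-1}$. This completes the induction. ■

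**Remark.** Part (b) is printed in [4] with $c_t$ where we have $c_{t+1}$. The shift is needed if $c$ is to denote the same sequence as in (a), as the case $\theta=1/2$, $t=1$ shows.

**Example.** By (9), the best sequence guarantees

$$f(x_t)-f(X)\le\frac{F}{1+(1-\theta)^2t}.$$

For $\theta=0$, equation (6) gives $w_t=t$. Hence $A_t=D_t=1/(t+1)$, which is Brown's sequence.

## References

1. M. BRAVO, R. COMINETTI, J. LEE, Minimax-optimal Halpern iterations for Lipschitz maps, arXiv:2601.15996 (2026).
2. G. W. BROWN, Some notes on computation of game solutions, *RAND Report P-78* (1949).
3. S. FINCH, Generalized logistic maps and convergence, arXiv:2409.15175 (2024), Section 5.
4. L. N. VASERSTEIN, On the best choice of a damping sequence in iterative optimization methods, *Publ. Mat.* 32 (1988), 275–287.
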